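# The Minimax Error of List-Decodable Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In list-decodable linear regression, only a fraction $\alpha\le 1/2$ of the data follows a linear model, and the learner may return $L$ guesses for the regression vector. For Gaussian covariates, the known bounds on the best possible error differ by an unbounded factor, even with infinite data. We determine this error up to absolute constants. With noise level $\sigma$, dimension $d$, list size $L\ge 2/\alpha$ and $n\gtrsim d/\alpha^3$ samples, it is
$$\frac{\sigma\,L^{-1/d}}{\alpha\sqrt{\min\{d,\ \log(\alpha L),\ \log(n/d)\}}}.$$
For fixed $\alpha$ and $L$, the optimal error can be attained in polynomial time. The main step is a strengthening of Sudakov's inequality, which bounds from below the length covered by a random projection of a separated set.

## I. Introduction

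When most of a data set is adversarial, no single estimate can be trusted, because the outliers can imitate several other models. List-decodable learning [1], [2] therefore asks for a short list of estimates, one of which is accurate. The first statistical question in this framework is how accurate a list of a given length can be.

For the mean of a Gaussian, this trade-off is known [7], [8]. For linear regression it has remained open. With lists of size $\mathrm{poly}(1/\alpha)$ in high dimension, the error was known to be at least of order $\sigma/(\alpha\sqrt{\log(1/\alpha)})$ and at most of order $\sigma/\alpha$. To our knowledge, no dimension-free upper bound showed that a longer list helps.

The difficulty is that a response reveals only a one-dimensional projection of the regression vector. To keep a set $K$ of vectors plausible, the adversary must supply, for each covariate $x$, responses near every value $\langle\beta,x\rangle$ with $\beta\in K$. Vectors whose projections collide can share these responses. The adversary thus pays for the length covered by the projection of $K$, and pays nothing for its gaps. Sudakov's inequality shows that the projection of a large separated set has a large diameter. We need to show that it also covers a large length.

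**Contributions** (see Sections III–V):

- We prove a lower bound on the error in terms of the list size, the sample size and the dimension (Theorem 1). For lists of size $O(1/\alpha)$ in high dimension, it improves the known bound by a factor $\sqrt{\log(1/\alpha)}$.
- We give a greedy estimator that matches this bound up to an absolute constant (Theorem 2). Its analysis rests on a new inequality for Gaussian projections (Theorem 4).
- We attain the optimal error in polynomial time when $\alpha$ and $L$ are fixed (Theorem 3).

*Related work:* The first algorithms for this problem are due to Karmalkar, Klivans and Kothari [3] and Raghavendra and Yau [4]. Their errors are $O(\sigma/\alpha)$ and $O(\sigma/\alpha^{3/2})$ respectively; see the comparison in [5].

The closest work is that of Diakonikolas, Kane, Pensia, Pittas and Stewart [6]. They obtain error $O((\sigma/\alpha)\sqrt{\log(1/\alpha)})$ from $O(d/\alpha^3)$ samples with a list of size $O(1/\alpha)$. They also prove a lower bound $\Omega(\sigma/(\alpha\sqrt{\log L}))$ when $d$ is large and $\log L=O(\alpha^{-2})$.

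Bounding the number of plausible parameters by the total mass they require goes back to [7]. Chen, Compton, Kane and Li [8] combine this argument with isoperimetry and Sudakov's inequality to find the optimal list size for mean estimation at high accuracy. Our polynomial-time algorithm adapts their dimension reduction by Hermite tensors. Our lower bound uses the flat-topped Gaussian density with which Managoli, Prabhakaran and Diggavi [9] hide a scalar mean in an interval.

The proof of Theorem 4 uses the energy method for projections [10] and an anti-concentration bound for Gaussian maxima, related to those of [11], [12].

## II. Problem Statement

For $\beta\in\mathbb R^d$, let $D_\beta$ be the law of $(X,Y)$, where
$$X\sim\mathcal N(0,I_d),\qquad Y=\langle\beta,X\rangle+\xi,$$
and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The learner knows $\sigma>0$ and $\alpha\in(0,1/2]$. It receives $n$ independent samples from
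$$P=\alpha D_\beta+(1-\alpha)Q,$$
where $Q$ is an arbitrary distribution on $\mathbb R^{d+1}$. Samples from $D_\beta$ are called inliers. A distribution $P$ has this form exactly when $P\ge\alpha D_\beta$ as measures.

An estimator, possibly randomised, returns a list $\Lambda$ of at most $L$ vectors. The minimax error is
$$\mathcal E(\alpha,L,n,d):=\inf\Big\{r:\ \text{some estimator has }\inf_{\beta,Q}\Pr\big[\mathrm{dist}(\beta,\Lambda)\le r\big]\ge 0.9\Big\}.$$
A list of order $1/\alpha$ is needed for this to be finite, since $Q$ may be a mixture of distant linear models. We assume $L\ge2/\alpha$ throughout.

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\varphi$ for the standard normal density, and $\gamma$ for the law of $X$. Logarithms are natural, and $C$ denotes an absolute constant that may change between lines.

## III. Results

Define
$$H:=\min\{d,\ \log(\alpha L),\ \log(n/d)\}.$$

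**Theorem 1 (Lower Bound).** *For all $d\ge1$ and $n\ge2d$,*
$$\mathcal E(\alpha,L,n,d)\ge\frac{\sigma L^{-1/d}}{700\,\alpha\sqrt H}.$$

**Theorem 2 (Upper Bound).** *There is an absolute constant $C_0$ such that, for all $d\ge1$ and $n\ge C_0d/\alpha^3$,*
$$\mathcal E(\alpha,L,n,d)\le\frac{C_0\,\sigma L^{-1/d}}{\alpha\sqrt H}.$$
*The bound remains true if the noise only satisfies $\mathbb E[\xi^2\mid X]\le\sigma^2$, and if the outliers are chosen after seeing the inliers.*

In high dimension, meaning $d\ge\log L$, the two theorems give
$$\mathcal E\asymp\frac{\sigma}{\alpha\sqrt{\log\min\{\alpha L,\ n/d\}}}.$$
So the optimal error is $\Theta(\sigma/\alpha)$ for lists of size $O(1/\alpha)$, and $\Theta(\sigma/(\alpha\sqrt{\log(1/\alpha)}))$ for lists of size $1/\alpha^2$. This differs from Gaussian mean estimation, where these two list sizes give errors of the same order [7].

The error can also be made much smaller than $\sigma$ with a list whose size does not depend on $d$. For $\varepsilon\le1$ small and $d$ large, error $\varepsilon\sigma$ is attainable exactly when both $L$ and $n/d$ are at least $\exp(\Theta(\alpha^{-2}\varepsilon^{-2}))$.

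**Theorem 3 (Polynomial Time).** *Fix $\alpha$ and $L$, and suppose a bound $B\ge\max\{|\beta|,\sigma\}$ is given. There is an algorithm, with time and sample size polynomial in $d$ and $\log(2B/\sigma)$, that returns at most $L$ vectors and with probability at least $0.9$ has error at most*
$$\frac{C\sigma L^{-1/d}}{\alpha\sqrt{\min\{d,\log(\alpha L)\}}}.$$

The polynomial depends on $\alpha$ and $L$, while $C$ does not. We count arithmetic operations, and treat singular value decomposition and convex quadratic programming as exact polynomial-time primitives.

## IV. Lower Bound

By scaling, take $\sigma=1$. For $b\ge0$, consider the flat-topped function, as in [9],
$$g_b(y):=\max_{|m|\le b}\varphi(y-m),\qquad\int g_b=1+\frac{2b}{\sqrt{2\pi}}.$$
Set
$$b=\frac1{4\alpha},\qquad t=3\sqrt H,\qquad R=\frac bt,\qquad p=\Pr[|\mathcal N(0,1)|>t]\le e^{-9H/2}.$$
The measure $G=\alpha\,\gamma(dx)\,g_b(y)\,dy$ has mass at most $\alpha+0.2\le0.7$.

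For $|\beta|\le R$, write $\beta=|\beta|u$ with $u$ a unit vector. Let $D'_\beta$ be $D_\beta$ conditioned on the event $|\langle u,X\rangle|>t$. Off this event, $|\langle\beta,X\rangle|\le b$. Hence
$$\alpha D_\beta\le G+\alpha p\,D'_\beta\qquad\text{for all }|\beta|\le R.\tag{1}$$
Thus a single measure hides every vector in the ball, apart from a tail of mass $\alpha p$.

We show that error $r=e^{-4}RL^{-1/d}$ cannot be guaranteed with probability above $1/2$. Since $12e^4<700$, this proves Theorem 1.

By comparing volumes, the ball of radius $R$ contains a set $K$ of $2L$ points with pairwise distances at least $R(2L)^{-1/d}>2r$. A list of size $L$ is within $r$ of at most half of them. It is therefore enough to find one measure of mass at most $1$ that dominates $\alpha D_\beta$ for all $\beta\in K$, and to complete it to a probability measure. This works in the first two of the following cases.

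- **$H=\log(\alpha L)$.** Use $G+\alpha p\sum_{\beta\in K}D'_\beta$. Its mass is at most $0.7+2(\alpha L)^{-7/2}<1$.
- **$H=d$.** Use $\alpha\,\gamma(dx)\,g_{R|x|}(y)\,dy$. Its mass is at most $0.7$, because $R\,\mathbb E|X|\le b$.
- **$H=\log(n/d)$.** Let $P_0$ be $G$ normalised to mass one, and put
$$P_\beta=(1-\alpha p)P_0+\alpha p\,D'_\beta.$$
Since $\alpha p\le0.3$, (1) gives $P_\beta\ge\alpha D_\beta$. Only the rare tail samples carry information about $\beta$. Appendix A shows that $n$ samples carry at most $d$ nats, and concludes by Fano's inequality.

## V. Algorithm and Analysis

The estimator accepts candidates one at a time. Each candidate claims a slab around its regression hyperplane. It is accepted if it is far from the earlier candidates and the unclaimed part of its slab holds about as many samples as the inliers alone would put there.

Rescale the responses so that $72\sigma=1$. Let $\lambda$ be the product of $\gamma$ and Lebesgue measure, and define
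$$T_\beta:=\{(x,y):|y-\langle\beta,x\rangle|\le1/2\}.$$

> **Algorithm 1: Greedy Slabs**
>
> *Input:* the samples, an ordered pool $\mathcal P\subseteq\mathbb R^d$, an integer $N\ge2/\alpha$, and a radius $r$.
>
> 1. Add independent $\mathrm{Unif}[-40\sigma,40\sigma]$ noise to each response. Let $P_n$ be the resulting empirical distribution.
> 2. Set $\eta\leftarrow1/(4\alpha N)$ and $\Lambda\leftarrow\emptyset$.
> 3. Call $\beta'\in\mathcal P$ *eligible* if $\mathrm{dist}(\beta',\Lambda)>r$ and the set $A=T_{\beta'}\setminus\bigcup_{v\in\Lambda}T_v$ satisfies $P_n(A)\ge\alpha\big(\tfrac34\lambda(A)-\eta\big)$.
> 4. While an eligible vector exists, add the first one to $\Lambda$.
> 5. Return $\Lambda$.

The analysis depends on the expected length covered by the projection of a finite set $K$:
$$V(K):=\lambda\Big(\bigcup_{v\in K}T_v\Big)=\mathbb E\,\mathrm{Leb}\Big(\{\langle v,X\rangle:v\in K\}+[-\tfrac12,\tfrac12]\Big).$$
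The first two lemmas say that the accepted vectors cover a small length, and that vectors near the truth always pass the counting test. Omitted proofs are in Appendix B.

**Lemma 1.** *If Algorithm 1 accepts at least $N$ vectors, then the set $K$ of the first $N$ satisfies $1/V(K)\ge0.6\,\alpha$.*

**Lemma 2.** *Let $0<\omega<1$ and $n\ge Cd\alpha N^3\log N\log(2/\omega)$. Under the assumptions on noise and outliers in Theorem 2, the following holds with probability at least $1-\omega$. For every $\beta'$ with $|\beta'-\beta|\le\eta/4$ and every $\Lambda$ with $|\Lambda|<N$, the set $A=T_{\beta'}\setminus\bigcup_{v\in\Lambda}T_v$ satisfies*
$$P_n(A)\ge\alpha\big(\tfrac34\lambda(A)-\eta/2\big).$$

The main step is to show that a separated set covers a large length.

**Theorem 4 (Projection Inequality).** *Let $K\subset\mathbb R^d$ consist of $N$ points with pairwise distances at least $r$, and put $\rho=rN^{1/d}$. Then*
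$$\frac1{V(K)}\le\frac1N+\frac6\rho.\tag{2}$$
*Moreover, for an absolute constant $C_1\ge1$ and every $h\in[1,d]$,*
$$\frac1{V(K)}\le C_1\Big(\frac{e^h}N+\frac1{\rho\sqrt h}\Big).\tag{3}$$

Since $V(K)\le1+2\,\mathbb E\max_{v\in K}\langle v,X\rangle$, inequality (3) recovers Sudakov's inequality after rescaling $K$. To prove the theorem, we pick a random point of the projection and show that two such picks rarely collide.

**Lemma 3.** *Let $Z$ and $Z'$ be independent and identically distributed given $X$, with values in $\{\langle v,X\rangle:v\in K\}$. For $0<\delta\le1$,*
$$1/V(K)\le\Pr[|Z-Z'|\le\delta]/\delta.$$

Projecting a uniform point of $K$ gives (2). To gain the factor $\sqrt h$, the picks must also reach into the tail of the projection. We therefore take the maximum
$$M_S:=\max_{v\in S}\langle v,X\rangle$$
over a random sample $S$ from a suitable part of $K$, with $\log_2|S|$ chosen uniformly from a range. The two samples then usually have very different sizes, so the smaller one rarely has the larger maximum. The next lemma turns this into a bound on collisions.

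**Lemma 4.** *Let $S,S'$ be disjoint nonempty finite sets of vectors of norm at most $2R$. Suppose that $\langle v,v-v'\rangle\ge R^2/4$ for all distinct $v,v'\in S\cup S'$. If $t\ge1$ and $0<\delta\le R/(16t)$, then*
$$\Pr[|M_S-M_{S'}|\le\delta]\le\frac{16\delta}R\Big(20t\Pr[M_S>M_{S'}]+|S|e^{-t^2/2}\Big).$$

**Proof of Theorem 2.** Run Algorithm 1 with pool $\mathbb Q^d$ and $r=\rho N^{-1/d}$. We choose $N$ and $\rho$ according to whether $H$ exceeds a large absolute constant $H_0$.

- If $H<H_0$, take $N=\lceil2/\alpha\rceil$ and $\rho=100/\alpha$. The right side of (2) is at most $0.56\,\alpha$.
- If $H\ge H_0$, take $h=H/25$, $N=\lceil4C_1e^h/\alpha\rceil$ and $\rho=4C_1/(\alpha\sqrt h)$. The right side of (3) is at most $\alpha/2$. For $H_0$ large, we also have $\alpha N\le e^{H/24}\le\alpha L$.

In both cases $\rho\le C/(\alpha\sqrt H)$, and Lemma 1 gives $|\Lambda|\le N-1\le L$.

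We check the sample size condition of Lemma 2 with $\omega=0.1$. In both cases $\alpha N\le3e^{H/24}$, so
$$\alpha N^3\log N\le2\alpha^{-5/2}(\alpha N)^4\le162\,\alpha^{-5/2}e^{H/6}.$$
On the other hand,
$$n/d=(n/d)^{5/6}(n/d)^{1/6}\ge C_0^{5/6}\alpha^{-5/2}e^{H/6}.$$
The condition thus holds for large $C_0$. On the event of Lemma 2, all rational points near $\beta$ pass the counting test when the algorithm stops. None of them is eligible, so $\mathrm{dist}(\beta,\Lambda)\le r$.

Finally we use the remaining list entries. Let $k=\lfloor L/(N-1)\rfloor\ge L/(2N)$. A ball of radius $r$ can be covered by $k$ balls of radius $3rk^{-1/d}$. Replacing each point of $\Lambda$ by the centres of such a cover gives at most $L$ vectors, with error at most $6\rho L^{-1/d}$. Undoing the rescaling multiplies this by $72\sigma$. ∎

To obtain polynomial time, we replace the infinite pool by one of bounded size.

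**Lemma 5.** *Fix $\alpha$ and $\zeta\in(0,1)$. There is an algorithm that takes $B$ and $\omega$ as input, uses time and samples polynomial in $d$ and $1/\omega$, and always returns at most $k(\alpha,\zeta)$ vectors. If $B\ge\max\{|\beta|,\sigma\}$, then with probability at least $1-\omega$ one of them is within $\zeta B$ of $\beta$.*

**Proof of Theorem 3.** Choose $N$ and $\rho$ as above, with $H=\min\{d,\log(\alpha L)\}$. Algorithm 1 may be run with any noise bound $\sigma'\ge\sigma$. In the original units its radius is then $r_1\sigma'$, where $r_1=72\rho N^{-1/d}$ lies between two positive constants depending only on $\alpha$ and $L$. Choose positive constants $\theta$ and $\zeta<1$, depending only on $\alpha$ and $L$, with
$$\theta\le\min\{1/2,\ 1/(4r_1)\},\qquad\zeta\le\theta\min\{r_1,\ 18\eta\}.$$

We maintain a list of fewer than $N$ vectors, one of which is within $B$ of $\beta$. Initially the list is $\{0\}$. Each round uses fresh samples and sets $\sigma'=\max\{\sigma,\theta B\}$.

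For each $v$ in the list, apply Lemma 5 to the responses $y-\langle v,x\rangle$ and add $v$ to its outputs. Together these form a pool of bounded size. The pool contains a vector whose distance from $\beta$ is at most
$$\zeta B\le\min\{r_1\sigma',\ 72\sigma'\eta/4\}.$$
Run Algorithm 1 on this pool with noise bound $\sigma'$. In place of each $\lambda(A)$, use a Monte Carlo estimate lying in $[\lambda(A),\lambda(A)+\eta/2]$. Overestimating preserves Lemma 1, and Lemma 2 leaves room for this error. The new list has fewer than $N$ vectors, one of them within $2r_1\sigma'$ of $\beta$.

If $\sigma'>\sigma$, this distance is at most $B/2$, and $B/2\ge\sigma$. We then halve $B$ and repeat. If $\sigma'=\sigma$, we finish with the covering step from the proof of Theorem 2. That step is needed only when $3^d<L$, so it takes bounded time. There are $O(\log(2B/\sigma))$ rounds, and a union bound over them completes the proof. ∎

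## VI. Discussion

The list size and the number of samples per dimension limit the error in the same logarithmic way, and neither can compensate for the other. The lower bound uses independent Gaussian noise, while the upper bound allows any noise with bounded conditional second moment. Knowing the noise law therefore gains only a constant factor.

Three questions remain. We have not determined the error for $n\ll d/\alpha^3$. We have not optimised the degree of the polynomial in Theorem 3; the statistical query lower bound of [6] indicates that it must grow with $1/\alpha$. Finally, Lemma 4 uses the Gaussian law of the covariates, and we expect other designs to give other trade-offs.

## Appendix A. Lower Bound Proof

It remains to treat the case $H=\log(n/d)$. Let $\tau^2=1+3b^2$, and define
$$W=\gamma\otimes\mathcal N(0,\tau^2),\qquad\bar P=(1-\alpha p)P_0+\alpha pW.$$
A standard normal $z$ satisfies $\mathbb E[z^2\mid|z|>t]\le t^2+2$. Since $t\ge1$, under $D'_\beta$ we have $\mathbb EY^2\le1+R^2(t^2+2)\le\tau^2$. Therefore
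$$\mathrm{KL}(D'_\beta\|W)=\log\frac1p+\log\tau+\frac{\mathbb EY^2}{2\tau^2}-\frac12\le\log\frac1p+\frac1{2\alpha},$$
where we used $\log\tau\le\log(1+2b)\le2b$. By joint convexity of the divergence and $p\log(1/p)\le\sqrt p$,
$$\mathrm{KL}(P_\beta\|\bar P)\le\alpha p\log\frac1p+\frac p2\le\sqrt p\le e^{-H}=\frac dn.$$

Draw $\beta$ uniformly from the ball of radius $R$. The mutual information between $\beta$ and $n$ samples from $P_\beta$ is then at most $d$. Any fixed list is within $r$ of $\beta$ with probability at most $L(r/R)^d=e^{-4d}$. By Fano's inequality, every estimator succeeds with probability at most
$$\frac{d+\log2}{4d}<\frac12.\qquad∎$$

## Appendix B. Algorithm Analysis

**Proof of Lemma 1.** The sets $A_1,\dots,A_N$ tested at the first $N$ acceptances are disjoint, and their union is $\bigcup_{v\in K}T_v$. Hence
$$1\ge\sum_jP_n(A_j)\ge\tfrac34\alpha V(K)-\alpha N\eta=\tfrac34\alpha V(K)-\tfrac14.\qquad∎$$

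**Proof of Lemma 2.** Given $X$, we have $|\xi|\le4\sigma$ with probability at least $15/16$. After Step 1, the noise of an inlier therefore has conditional density at least $\frac{15}{16}\cdot\frac1{80\sigma}\ge\frac56$ on $[-36\sigma,36\sigma]=[-\frac12,\frac12]$. Also,
$$\lambda(T_{\beta'}\setminus T_\beta)\le\mathbb E|\langle\beta'-\beta,X\rangle|\le\eta/4.$$
So an inlier falls in any given $A\subseteq T_{\beta'}$ with probability at least $\frac56(\lambda(A)-\eta/4)$.

Each set $A$ in the statement is an intersection of at most $N$ slabs or complements of slabs. Such sets form a class of VC dimension $D=O(dN\log N)$ [13]. By the VC inequality [14] and the bounded differences inequality, with probability $1-\omega/2$ the frequencies of all these sets among $m$ independent samples are within $C\sqrt{(D+\log(2/\omega))/m}$ of their probabilities.

With probability $1-\omega/2$ there are $m\ge0.9\,\alpha n$ inliers. By the assumption on $n$, the deviation above is then at most $\eta/4$. Outliers only add to the counts, so
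$$P_n(A)\ge0.9\,\alpha\big(\tfrac56(\lambda(A)-\eta/4)-\eta/4\big)\ge\alpha\big(\tfrac34\lambda(A)-\eta/2\big).\qquad∎$$

**Proof of Lemma 3.** Condition on $X$, and let $f$ be the density of $Z$ plus an independent uniform variable on $[-\delta/2,\delta/2]$. It is supported on the set $E_X=\{\langle v,X\rangle:v\in K\}+[-\frac12,\frac12]$. By Cauchy–Schwarz,
$$\frac1{\mathrm{Leb}(E_X)}\le\int f^2\le\frac{\Pr[|Z-Z'|\le\delta\mid X]}\delta.$$
Take expectations and apply Jensen's inequality. ∎

**Proof of Lemma 4.** Put $w=16\delta/R$, so that $tw\le1$. For $v\in S$, define two events:

- $E_v$: the vector $v$ attains $M_S$, and $|M_S-M_{S'}|\le\delta$.
- $F_v$: the vector $v$ is the unique maximiser of $\langle\cdot,X\rangle$ over $S\cup S'$.

The hypothesis implies $v\ne0$. Write $X=X_\perp+zv/|v|$ and condition on $X_\perp$. For every other $v'\in S\cup S'$, the function $z\mapsto\langle v-v',X\rangle$ has slope at least $R/8$. Hence, if $E_v$ occurs for some $z$ and $z_0$ is the smallest such value, then
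$$E_v\subseteq\{z_0\le z\le z_0+w\},\qquad F_v\supseteq\{z>z_0+w\}.$$

If $z_0>t$, the conditional probability of $E_v$ is at most $we^{-t^2/2}$.

Suppose $z_0\le t$. The hazard rate of the standard normal at $z$ is at most $1+\max\{z,0\}$, and so is at most $3t$ on $[z_0,z_0+w]$. Thus
$$\Pr[z_0\le z\le z_0+w]\le(e^{3tw}-1)\Pr[z>z_0+w]\le20tw\Pr[z>z_0+w].$$

Averaging over $X_\perp$ gives $\Pr[E_v]\le w(20t\Pr[F_v]+e^{-t^2/2})$. Now sum over $v\in S$. The events $F_v$ are disjoint, and each implies $M_S>M_{S'}$. ∎

**Proof of Theorem 4.**

*Step 1: the energy bound.* If $d=1$, then $V(K)\ge N\,\mathbb E\min\{1,r|X|\}$. The expectation is at least $1-0.4/r$ for $r\ge1$, and at least $0.6r$ for $r\le1$. In both cases it is at least $r/(r+6)$, which gives (2).

Let $d\ge2$ and $v\in K$. By comparing volumes, a ball of radius $a\ge r$ around $v$ contains at most $(3a/r)^d$ points of $K$. So the $j$-th nearest neighbour of $v$ is at distance at least $rj^{1/d}/3$. We also have
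$$\Pr[|\langle v-v',X\rangle|\le\delta]\le\delta/|v-v'|,\qquad\sum_{j\le m}j^{-1/d}\le2m^{1-1/d}.$$
Hence every $A\subseteq K$ satisfies
$$\sum_{v'\in A}\Pr[|\langle v-v',X\rangle|\le\delta]\le1+\frac{6\delta N}\rho\Big(\frac{|A|}N\Big)^{1-1/d}.\tag{4}$$
Apply Lemma 3 with $\delta=1$ and $Z$ the projection of a uniform point of $K$. Then (4) with $A=K$ gives (2).

By (2) and $V(K)\ge1$, in proving (3) we may assume
$$h\ge144,\qquad N\ge e^h,\qquad\rho\sqrt h\ge1.$$
In particular $1-1/d\ge3/4$.

*Step 2: choosing a scale.* Let $f(a)$ be the largest fraction of $K$ in a closed ball of radius $a$ centred at a point of $K$. For $0\le j\le J:=\lfloor\log_2\sqrt h\rfloor$, put
$$R_j=2^j\rho/9,\qquad s_j=h/2^j\ge\sqrt h.$$
If $R_0<r$, then $f(R_0)=1/N$. Otherwise $f(R_0)\le(3R_0/r)^d/N=3^{-d}$. Either way, $f(R_0)\le e^{-s_0}$.

Suppose first that $f(R_J)\le e^{-s_J}$. Use a uniform point and $\delta=1$ again, applying (4) only to the points within $R_J$ of $v$. Since $R_J\ge\rho\sqrt h/18$,
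$$\frac1{V(K)}\le\frac1N+\frac{6e^{-3\sqrt h/4}}\rho+\frac1{R_J}\le\frac1N+\frac C{\rho\sqrt h},$$
and we are done.

Otherwise there is $j<J$ such that $R:=R_j$ and $s:=s_j$ satisfy
$$f(R)\le e^{-s},\qquad f(2R)>e^{-s/2}.$$
Note that $\sqrt h\le s\le h$, $R\ge\rho/9$ and $R\sqrt s\ge\rho\sqrt h/9$.

Translating $K$ does not change $V(K)$. So we may assume that more than $Ne^{-s/2}$ points of $K$ have norm at most $2R$. Split $[0,4R^2]$ into eight equal intervals and group these points by squared norm. The largest group $K'$ has $|K'|\ge Ne^{-s/2}/8$, and its squared norms differ by at most $R^2/2$.

Call two points *near* if their distance is at most $R$, which includes equal points. Call them *far* otherwise. Far points $v,v'\in K'$ satisfy
$$\langle v,v-v'\rangle=\tfrac12\big(|v-v'|^2+|v|^2-|v'|^2\big)\ge R^2/4.\tag{5}$$
For independent uniform $v,v'\in K'$, the bound on $f(R)$ and (4) give
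$$\Pr[\text{near}]\le8e^{-s/2},\qquad\Pr\big[\text{near},\ |\langle v-v',X\rangle|\le\delta\big]\le\frac{8e^{s/2}}N+\frac{48\delta e^{-s/4}}\rho.\tag{6}$$

*Step 3: a random maximum.* Put
$$\ell=\lfloor s/12\rfloor,\qquad\delta=\min\{1,\ R/(16\sqrt s)\}.$$
Then $\ell\ge s/24$ and $4^\ell\le e^{s/8}$.

Independently of $X$, draw $a$ uniformly from $\{1,\dots,\ell\}$, and let $S$ consist of $2^a$ independent uniform points of $K'$. Let $(a',S')$ be an independent copy. We will apply Lemma 3 with $Z=M_S$ and $Z'=M_{S'}$. Let $\mathcal G$ be the event that all $2^a+2^{a'}$ sampled points are pairwise far.

Condition on $a$ and $a'$, and assume by symmetry that $a\le a'$. On $\mathcal G$, (5) allows us to apply Lemma 4 with $t=\sqrt s$. The sampled points are exchangeable given $X$. So, over both the samples and $X$,
$$\Pr[M_S>M_{S'}]\le\frac{2^a}{2^a+2^{a'}}\le2^{-|a-a'|}.$$
Since $\mathbb E\,2^{-|a-a'|}\le3/\ell$, we obtain
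$$\Pr[|Z-Z'|\le\delta,\ \mathcal G]\le\frac{16\delta}R\Big(\frac{60\sqrt s}\ell+2^\ell e^{-s/2}\Big)\le\frac{C\delta}{R\sqrt s}\le\frac{C\delta}{\rho\sqrt h}.\tag{7}$$

*Step 4: samples with a near pair.* By (6), $\Pr[\mathcal G^c\mid a,a']\le16\cdot4^\ell e^{-s/2}$. If $|Z-Z'|\le\delta$, then one of the at most $4^\ell$ pairs $(v,v')\in S\times S'$ has $|\langle v-v',X\rangle|\le\delta$. For a near pair we use (6). For a far pair, this event has probability at most $\delta/R$ given the samples. Hence
$$\begin{aligned}\Pr[|Z-Z'|\le\delta,\ \mathcal G^c]&\le e^{s/8}\Big(\frac{8e^{s/2}}N+\frac{48\delta e^{-s/4}}\rho+\frac{16\delta e^{-3s/8}}R\Big)\\&\le\frac{8e^{5h/8}}N+\frac{C\delta}{\rho\sqrt h}.\end{aligned}\tag{8}$$
The last step uses $R\ge\rho/9$ and $e^{-s/8}\le8/s\le8/\sqrt h$.

Finally, $1/\delta\le\max\{1,144\sqrt h/\rho\}\le144h$. Add (7) and (8), divide by $\delta$, and use $he^{5h/8}\le Ce^h$. Lemma 3 then gives (3). ∎

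**Proof of Lemma 5.** Rescale so that $B=1$. Let $J=\lceil4/\alpha\rceil$ and $I_j=[10j-5,10j+5)$ for $1\le j\le J$. Below we choose an integer $q$ and then a small $\kappa>0$, both depending only on $\alpha$ and $\zeta$. Put $\Gamma=3^q\sqrt J$.

Let $\mathsf H_i(x)$ be the normalised Hermite tensor of order $i$, so that $\langle\mathsf H_i(x),u^{\otimes i}\rangle=\mathrm{He}_i(\langle u,x\rangle)/\sqrt{i!}$ for unit $u$. Define the feature vector
$$F(x,y)=\big(\mathbf 1\{y\in I_j\}\,\mathsf H_i(x)\big)_{1\le j\le J,\ 0\le i\le2q},$$
and let $F_1,\dots,F_n$ be its values on the samples. The intervals are disjoint and the Hermite polynomials are orthonormal, so $\mathbb E_{D_\beta}FF^\top\preceq I$. The entries of $F$ have bounded fourth moments under $D_\beta$. By Chebyshev's inequality, for $n=\mathrm{poly}(d)/\omega$, with probability at least $1-\omega$,
$$\frac1n\sum_{\text{inliers}}F_mF_m^\top\preceq2I,\qquad\Big|\frac1n\sum_{\text{inliers}}F_m-\alpha\,\mathbb E_{D_\beta}F\Big|\le\frac1\Gamma.\tag{9}$$

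*The algorithm.* Over $w\in[0,1]^n$, minimise
$$\frac1n\sum_m(1-w_m)+\kappa|U|^2,\qquad\text{where }U=\frac1n\sum_mw_mF_m.$$
Comparison with $w=0$ shows that $|U|^2\le1/\kappa$ at the optimum.

View each block $U_{ji}$ with $i\ge1$ as a $d\times d^{i-1}$ matrix. Let $\mathcal W$ be the span of all left singular vectors of these matrices with singular value above $\kappa$. Then $\dim\mathcal W\le\kappa^{-3}$. Return a $\zeta/2$-net of the unit ball of $\mathcal W$.

*Few inliers lose weight.* By optimality, $w_m<1$ implies $2\kappa\langle U,F_m\rangle\ge1$. By (9), the number of inliers with $w_m<1$ is at most $8\kappa^2|U|^2n\le8\kappa n$.

*The subspace is close to $\beta$.* Suppose that the component of $\beta$ orthogonal to $\mathcal W$ is $au$, with $|u|=1$ and $a>\zeta/2$. Put
$$z=\langle u,x\rangle,\qquad\mu_j=10j/a,\qquad f_j(z)=e^{\mu_jz-\mu_j^2/2}.$$
Reweighting $D_\beta$ by $f_j$ shifts the mean of $X$ to $\mu_ju$. Under this law $\mathbb E(Y-10j)^2\le4$. So Chebyshev's inequality gives
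$$\mathbb E_{D_\beta}[f_j(z)\mathbf 1\{Y\in I_j\}]\ge0.84.$$

Let $p_j$ be the square of the degree-$q$ Hermite truncation of $\sqrt{f_j}$. The squared Hermite coefficients of $\sqrt{f_j}$ are the probabilities of a Poisson law with mean $\mu_j^2/4\le100J^2/\zeta^2$. Thus, for a suitable $q=O(J^2/\zeta^2)$,
$$p_j\ge0,\qquad\mathbb E_\gamma p_j\le1,\qquad\mathbb E_\gamma|p_j-f_j|\le0.04.$$

Define $\Psi(x,y)=\sum_jp_j(z)\mathbf 1\{y\in I_j\}$, and write it as $\langle c,F(x,y)\rangle$ using the Hermite expansions of the $p_j$. Then $\mathbb E_{D_\beta}\Psi\ge0.8J$. Gaussian hypercontractivity [15] states that $\mathbb Eg^4\le9^q(\mathbb Eg^2)^2$ for polynomials $g$ of degree at most $q$. It gives $|c|^2=\sum_j\mathbb E_\gamma p_j^2\le\Gamma^2$.

We bound $\langle c,U\rangle$ in two ways. Since $u\perp\mathcal W$, we have $|\langle U_{ji},u^{\otimes i}\rangle|\le\kappa$ for $i\ge1$. Also $U_{j0}\ge0$ and $\sum_jU_{j0}\le1$. Hence
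$$\langle c,U\rangle\le1+\kappa\Gamma\sqrt{2qJ}.$$
On the other hand $\Psi\ge0$, so we may discard the outliers and the inliers with $w_m<1$. By (9) and Cauchy–Schwarz,
$$\langle c,U\rangle\ge0.8\,\alpha J-1-4\Gamma\sqrt\kappa\ge2.2-4\Gamma\sqrt\kappa.$$
These bounds contradict each other for small $\kappa$. So $\mathrm{dist}(\beta,\mathcal W)\le\zeta/2$, and the net contains a vector within $\zeta$ of $\beta$. ∎
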